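# Error analysis for statistical finite elements with a random diffusion coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the diffusion coefficient is uncertain, the statistical finite element method (statFEM) replaces the non-Gaussian law of the solution with a Gaussian process, usually obtained by first-order perturbation. We analyse this step for the Dirichlet problem on a smooth domain in $\mathbb R^d$. We assume that the prior for the log-coefficient has Sobolev order $k>d+1$, that the source is known or has a prior at least as smooth, and that the nominal boundary flux is not identically zero. We identify the reproducing kernel Hilbert space of the covariance of the random solution and show that every perturbation of order two or higher gives the same space. For $n$ quasi-uniform measurement points, the resulting posterior means attain the minimax rate for true log-coefficients of smoothness $k-d/2$. An ensemble of order $n^{d/(2k+2)}$ sufficiently accurate finite element solutions retains this rate. In contrast, the first-order method with a known source and no discrepancy term misses this rate whenever $d\ge2$. If the nominal solution has several critical points, all non-degenerate, and a squared exponential kernel is used instead, that method has no polynomial rate for almost every coefficient drawn from its own prior.

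## 1. Introduction

Finite element models depend on material parameters that are rarely known precisely. The statistical finite element method of Girolami et al. [13] propagates this uncertainty through the partial differential equation (PDE), uses the result as a prior for the system response, and conditions on sensor data. Its model problem is
$$
-\nabla\cdot(e^{\mu}\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega, \tag{1}
$$
with Gaussian process (GP) priors on $\mu$ and, possibly, $f$. Since $u$ depends non-linearly on $\mu$, its law is not Gaussian. StatFEM expands $u$ to first order in $\mu$ and keeps the mean and covariance of the expansion.

Karvonen, Cirak and Girolami [14] proved convergence rates for statFEM when the differential operator is known. Their analysis rests on a description of the reproducing kernel Hilbert space (RKHS) of the prior, which in that case is the image of a Sobolev space under the solution operator. They set the random coefficient aside because this description is then unavailable.

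In this article we find the RKHS for a random coefficient, and use it to decide whether the Gaussian approximation limits what can be learned from data. If the exact moments or those of a second-order expansion are used, the convergence rate is optimal, however large the prior variance. The first-order expansion can instead impose linear constraints that the true response violates. Whether it does so depends on the gradient flow of the nominal solution, that is, the solution at the prior means.

### 1.1. Contributions

Suppose that $\Omega$ is smooth, that the RKHS for $\mu$ is $H^k(\Omega)$ with $k>d+1$, that the RKHS for $f$ is contained in $H^k(\Omega)$, and that the nominal boundary flux is not identically zero. Hyperparameters are fixed and there is no discrepancy term.

- Theorem 1 identifies the RKHS of the covariance of $u$ with an explicit space $G^k$ that depends only on $\Omega$ and $k$. Every expansion of order at least two gives the same space. So does the first-order expansion if the RKHS for $f$ is dense in $H^k(\Omega)$.
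- Theorem 2 shows that these priors give the minimax rate $n^{-1/2+d/(4k+4)}$ for quasi-uniform points and true log-coefficients and sources in $H^{k-d/2}(\Omega)$. In the interior, the posterior standard deviation has the same order.
- Theorem 3 retains this rate when the moments are estimated from order $n^{d/(2k+2)}$ finite element solutions of accuracy $n^{-1/2}$.
- Theorems 4 and 5 concern the first-order method with a known source. For $d\ge2$ its worst-case rate is polynomially sub-optimal. If the nominal solution has several critical points, all non-degenerate, then even for a fixed generic smooth coefficient the best possible convergence exponent tends to zero as $k$ grows.

### 1.2. Related work

Papandreou et al. [23] bound the discretisation error of statFEM in Wasserstein distance. Like [14], they take the coefficient to be deterministic. Conditioning with first-order covariances is older than statFEM and appears in groundwater geostatistics [16]. For the lognormal problem, path regularity, expansions of the coefficient, and Taylor expansions of the solution are studied in [10], [6], and [8], respectively. We are not aware of an earlier identification of the RKHS of the solution, or of convergence rates in $n$ for these Gaussian approximations.

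For (1), the minimax prediction rate is attained by non-convex penalised least squares [22] and by non-Gaussian posteriors under priors rescaled with $n$ [12]. See [26] for adaptive results and [17] for a linear method based on a prior for $\Delta u$. The rate is the usual Sobolev rate and can also be reached by ignoring the PDE. Our question is whether the prior that statFEM constructs reaches it.

The transport operator behind the first-order method was studied by Richter [24]. Nickl and Paternain [21] used it to disprove Bernstein–von Mises theorems for functionals of the coefficient. Our negative results concern prediction of the response. The invariant distributions that we construct are elementary relatives of those in [11].

The proofs borrow paraproducts [9], Kohn's commutator argument [18], Runge approximation as used in hybrid imaging [1], and the small-ball method [19]. Ensemble sizes governed by an effective dimension also occur in [2, 5].

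## 2. Statistical finite element methods

Let $\Omega\subset\mathbb R^d$ be bounded, open and connected, with $C^\infty$ boundary. We write $H^s=H^s(\Omega)$, with norm $\|\cdot\|_s$, so that $\|\cdot\|_0$ is the $L^2$-norm. Put $H^s_D=H^s\cap H^1_0$, $C^\infty=C^\infty(\bar\Omega)$, and $C^\infty_D=C^\infty\cap H_0^1$. The RKHS of a kernel $K$ is $\mathcal H(K)$, with norm $\|\cdot\|_K$. The symbol $\simeq$ means equality with equivalent norms.

Let $u(\mu,f)$ solve (1). We observe a deterministic true response $u_t$ at points $X=\{x_1,\dots,x_n\}\subset\Omega$:
$$
y_i=u_t(x_i)+\varepsilon_i,\qquad \varepsilon_i\sim \mathrm N(0,\sigma^2)\ \text{independent}, \tag{2}
$$
where $\sigma>0$ is fixed. We write $\mathbf Y=(y_1,\dots,y_n)$ and use $\mathbb E_\varepsilon$ for expectation over the noise. The points are *quasi-uniform* if their fill-distance is at most a fixed multiple of their separation radius.

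### 2.1. Gaussian process inference

The priors for $\mu$ and $f$ are $\bar\mu+\xi$ and $\bar f+\zeta$, where $\bar\mu,\bar f\in C^\infty$ and the processes $\xi\sim\mathrm{GP}(0,K)$ and $\zeta\sim \mathrm{GP}(0,K_f)$ are independent. The case $K_f=0$ is that of a known source.

**Assumption 1 (Priors).** For a real $k>d+1$, we have $\mathcal H(K)\simeq H^k$ and $\mathcal H(K_f)\subset H^k$.

A Matérn kernel of smoothness $\nu$ has $k=\nu+d/2$. Define the nominal coefficient, operator, solution and flux by
$$
\bar a=e^{\bar\mu},\qquad \mathcal Lw=-\nabla\cdot(\bar a\nabla w),\qquad \bar u=\mathcal L^{-1}\bar f,\qquad b=\bar a\nabla\bar u .
$$
Inverses always refer to zero Dirichlet conditions. Set
$$
U_N(\xi,\zeta)=\sum_{j=0}^N\frac1{j!}\,\partial_t^j\,u(\bar\mu+t\xi,\bar f+\zeta)\Big|_{t=0},\qquad U_\infty(\xi,\zeta)=u(\bar\mu+\xi,\bar f+\zeta). \tag{3}
$$
Let $m_N$ and $K_N$ be the mean and covariance of $U_N$. *StatFEM of order $N$* uses the prior $\mathrm{GP}(m_N,K_N)$. With $\mathbf K_N=K_N(X,X)$, its posterior moments are
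$$
\begin{aligned}
m_{N\mid\mathbf Y}(x)&=m_N(x)+K_N(x,X)^\top(\mathbf K_N+\sigma^2\mathbf I)^{-1}(\mathbf Y-m_N(X)),\\
K_{N\mid\mathbf Y}(x,y)&=K_N(x,y)-K_N(x,X)^\top(\mathbf K_N+\sigma^2\mathbf I)^{-1}K_N(y,X).
\end{aligned} \tag{4}
$$
The case $N=1$ is the undiscretised form of the prior in [13, Section 2.2]. If also $K_f=0$, then $U_1=\bar u+\mathcal L^{-1}T\xi$, where
$$
Th=\nabla\cdot(hb)=b\cdot\nabla h-\bar fh,\qquad\text{and so}\qquad \mathcal H(K_1)=\mathcal L^{-1}T\,\mathcal H(K) \tag{5}
$$
with the quotient norm.

We say that the *flux condition* holds if $b$ does not vanish identically on $\partial\Omega$. By the divergence theorem it holds whenever $\int_\Omega\bar f\neq0$.

**Assumption 2 (Non-degeneracy).** Either (a) $2\le N\le\infty$ and the flux condition holds, or (b) $1\le N\le\infty$ and $\mathcal H(K_f)$ is dense in $H^k$.

The density in (b) holds for squared exponential kernels and for Matérn kernels of Sobolev order at least $k$.

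### 2.2. Finite element posterior

The moments can be computed by sampling. Draw $M$ independent copies of $(\xi,\zeta)$ and compute for each a continuous approximation $U_N^{\rm FE}$ to $U_N$ with $n_{\rm FE}$ basis functions. Let $m^{\rm FE}_{N\mid\mathbf Y}$ be the mean in (4) when $m_N$ and $K_N$ are replaced by the ensemble mean and covariance, both normalised by $1/M$. As in [14], the discretisation enters through a generic assumption.

**Assumption 3 (Finite element error).** There are $C,q>0$ such that $\sup_{x\in\Omega}\mathbb E|U_N(x)-U_N^{\rm FE}(x)|^2\le Cn_{\rm FE}^{-2q}$.

## 3. Main Results

The proofs are in Section 6. Constants may depend on the domain, the priors, $N$, $\sigma$, the class of true responses and the quasi-uniformity ratio, but not on $n$. Fix a radius $r_0>0$ and let
$$
\mathcal U_\alpha=\{u(\mu_t,f_t):\|\mu_t-\bar\mu\|_\alpha\le r_0,\ \|f_t-\bar f\|_\alpha\le r_0\}.
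$$
The subset on which $f_t=\bar f$ is denoted by $\mathcal U_\alpha^0$.

### 3.1. Function spaces

Fix $\rho\in C^\infty$ with $\rho>0$ in $\Omega$, and with $\rho=0$ and $\nabla\rho\ne0$ on $\partial\Omega$. For $s\ge1$ define
$$
\begin{aligned}
F^s&=\{\nabla\rho\cdot\nabla g_1+\rho g_2+g_3:\ g_1,g_3\in H^s,\ g_2\in H^{s-1}\},\\
G^s&=\{w\in H_0^1:\Delta w\in F^s\}.
\end{aligned} \tag{6}
$$
We give $F^s$ the quotient Hilbert norm and set $\|w\|_{G^s}=\|\Delta w\|_{F^s}$. The weight $\rho$ appears because the gradient of every solution of (1) is normal to the boundary, so that tangential derivatives of $\mu$ have little effect there. For functions supported in a fixed compact subset of $\Omega$, the norms of $G^k$ and $H^{k+1}$ are equivalent. By Lemma 3 below,
$$
H_D^{k+3/2}\subset G^k\subset H_D^{k+1}. \tag{7}
$$

**Theorem 1.** *Under Assumptions 1 and 2, $m_N\in G^k$ and $\mathcal H(K_N)\simeq G^k$.*

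**Proof sketch.** The RKHS consists of the averages $\mathbb E[\varphi U_N]$ with $\varphi$ centred and square-integrable. These averages are smoother than the sample paths. Their extra smoothness survives multiplication of random fields, which gives the inclusion in $G^k$. A compactness argument shows that the RKHS is closed in $G^k$. It is dense because the first two derivatives of the solution map span $C_D^\infty$.

**Corollary 1.** *Under Assumptions 1 and 2, the $j$th eigenvalue of the covariance operator of $U_N$ on $L^2(\Omega)$ is of exact order $j^{-2(k+1)/d}$. For each $p\in[2,\infty)$ there is $C_p$ such that every finite linear combination $\ell$ of point evaluations satisfies*
$$
\big(\mathbb E|\ell(U_N-m_N)|^p\big)^{1/p}\le C_p\big(\mathbb E|\ell(U_N-m_N)|^2\big)^{1/2}. \tag{8}
$$

### 3.2. Posterior without discretisation

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, the points are quasi-uniform, and $1+d/2<\alpha\le k-d/2$.*

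*(i) For all $n\ge1$,*
$$
\sup_{u_t\in\mathcal U_\alpha}\mathbb E_\varepsilon\|u_t-m_{N\mid\mathbf Y}\|_0\le Cn^{-(\alpha+1)/(2k+2)}. \tag{9}
$$

*(ii) For $\alpha=k-d/2$ this rate is $n^{-1/2+d/(4k+4)}$ and is minimax optimal on $\mathcal U_\alpha$. It is also minimax optimal on $\mathcal U_\alpha^0$ if $\bar f\not\equiv0$.*

*(iii) For all $x\in\Omega$,*
$$
K_{N\mid\mathbf Y}(x,x)^{1/2}\le Cn^{-1/2+d/(4k+4)}. \tag{10}
$$
*For large $n$, a lower bound of the same order holds uniformly on compact subsets of $\Omega$.*

The radius $r_0$ need not be small. Part (i) also permits $f_t\ne\bar f$ when the model treats the source as known.

### 3.3. Finite element posterior

**Theorem 3.** *In the setting of Theorem 2, let Assumption 3 hold and let $0<\delta<1$. There are $C_1,C_2$ such that, if*
$$
M\ge C_1n^{d/(2k+2)}\qquad\text{and}\qquad n_{\rm FE}\ge n^{1/(2q)},
$$
*then with probability at least $1-\delta$ over the ensemble,*
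$$
\sup_{u_t\in\mathcal U_\alpha}\mathbb E_\varepsilon\|u_t-m^{\rm FE}_{N\mid\mathbf Y}\|_0\le C_2n^{-(\alpha+1)/(2k+2)}.
$$

For $N=\infty$ this estimator is the mean of a single ensemble Kalman update of the response. All PDE solves can be done before the data arrive.

### 3.4. The first-order method with a known source

**Theorem 4.** *Suppose that Assumption 1 and the flux condition hold, $K_f=0$, the points are quasi-uniform, and $1+d/2<\alpha\le k-d/2$.*

*(i) If $d\ge2$, there is $c>0$ such that, for large $n$,*
$$
\sup_{u_t\in\mathcal U^0_\alpha}\mathbb E_\varepsilon\|u_t-m_{1\mid\mathbf Y}\|_0\ge cn^{-(\alpha+1)/(2k+4)}. \tag{11}
$$

*(ii) Suppose that $\bar u$ has exactly one critical point in $\bar\Omega$ and that it is non-degenerate. Then the worst-case error on $\mathcal U_\alpha$ is $O(n^{-(\alpha+1)/(2k+4)})$. For each $u_t\in H_D^{k+2}$ the error is $O(n^{-1/2+d/(4k+4)})$.*

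With one critical point, (11) is therefore sharp and smooth responses are still recovered quickly. A second critical point changes this.

**Theorem 5.** *Suppose that $K_f=0$, the flux condition holds, and either*

*(a) $\bar u$ has a zero in $\Omega$ at which $\nabla\bar u\ne0$, or*

*(b) $\bar u$ has at least two critical points in $\Omega$, and all its critical points in $\Omega$ are non-degenerate.*

*Then there are an integer $r\ge2$ and a non-zero bounded linear functional $\ell$ on $H_D^r$, depending only on $\Omega$, $\bar\mu$ and $\bar f$, with the following properties. In case (a), $r=2$.*

*(i) Let $\mathcal H(K)\subset H^k$ with $k>\max\{d+1,r-1\}$. If $u_t\in H_D^r\cap C(\bar\Omega)$ and $\ell(u_t-\bar u)\ne0$, there is $c>0$ such that, for large $n$ and every choice of points,*
$$
\mathbb E_\varepsilon\|u_t-m_{1\mid\mathbf Y}\|_0\ge cn^{-r/(2(k+1-r))}. \tag{12}
$$

*(ii) The response $u_t=u(\mu_t,\bar f)$ satisfies the conditions in (i) for an open dense set of $\mu_t\in C^\infty$. It satisfies them for almost every $\mu_t\sim\mathrm{GP}(\bar\mu,K)$ if $\mathcal H(K)$ is a dense subspace of $H^k$ for some $k>\max\{d+1,r+d/2\}$.*

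The squared exponential kernel, which is used in [13], meets these conditions for every $k$. Under the assumptions of Theorem 5 its error therefore eventually exceeds every negative power of $n$, for almost every coefficient drawn from the prior. The posterior does not reveal this. The proof of (10) uses only quasi-uniformity and $\mathcal H(K_1)\subset H^{k+1}$, so the posterior standard deviation still decays almost like $n^{-1/2}$.

**Remark 1.** Let $\bar f\ge0$ be non-zero and let all critical points of $\bar u$ be non-degenerate. Hopf's lemma excludes critical points on the boundary, so the geometric hypothesis of exactly one of Theorems 4(ii) and 5(b) holds. In the first case the gradient flow contracts $\Omega$ to a point. Any non-contractible domain, such as a plate with a hole, thus belongs to the second case.

## 4. An example

Let $\Omega=(0,1)$, $\bar\mu=0$, and let the source $\bar f(x)=\sin 2\pi x$ be known. Then $\bar u'(x)=(2\pi)^{-1}\cos2\pi x$. By (5), each $w\in\mathcal H(K_1)$ has $w'=c-h\bar u'$ for a constant $c$. Whatever the data, the first-order posterior mean therefore has equal slopes at $1/4$ and $3/4$. The functional in Theorem 5 is $\ell(w)=w'(1/4)-w'(3/4)$.

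Take the analytic coefficient given by $e^{-\mu_t}=1+\epsilon(\cos2\pi x+\sin2\pi x)$, where $0<\epsilon<1/2$. Then
$$
u_t'=e^{-\mu_t}\Big(\bar u'-\frac{\epsilon}{4\pi}\Big),\qquad \ell(u_t-\bar u)=-\frac{\epsilon^2}{2\pi}\neq0.
$$
For a Matérn kernel with $\nu=11/2$ and quasi-uniform points, the first-order error is at least of order $n^{-1/5}$. For every $N\ge2$ the error is $O(n^{-13/28})$.

## 5. Concluding Remarks

Under our assumptions, a Gaussian approximation of the prior costs nothing in convergence rate if it includes the second-order terms. Several questions remain.

- The condition $k>d+1$ comes from Lemma 1, and we do not know whether it is necessary. Rougher sources and domains with corners are not covered.
- Theorems 4 and 5 assume a known source and no discrepancy term. By Theorem 1, a sufficiently rich random source removes the obstruction. We have not analysed discrepancy terms or estimated hyperparameters.
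- We do not claim that the exponent in (12) or the mesh condition in Theorem 3 is sharp.
- Theorem 2(iii) compares orders of magnitude. It does not assert exact coverage of credible sets.

## 6. Proofs

Sections 6.1–6.6 contain auxiliary results, which are combined in Section 6.7. We write $\lesssim$ for inequality up to a constant and $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product.

### 6.1. Standard estimates

For $s\ge0$, both $\Delta$ and $\mathcal L$ are isomorphisms from $H_D^{s+2}$ to $H^s$ [20]. Multiplication by a smooth function is bounded on $F^s$, and $\mathcal Lw=-\bar a\Delta w-\nabla\bar a\cdot\nabla w$. Hence $\mathcal L\colon G^s\to F^s$ is an isomorphism. By (6), $C^\infty$ is dense in $F^s$ and $C_D^\infty$ is dense in $G^s$.

The map $w\mapsto w/\rho$ is bounded from $H_D^{s+1}$ to $H^s$ for $s\ge0$. This Hardy inequality follows from the formula $w/\rho=\int_0^1\partial_\rho w(y,\tau\rho)\,d\tau$ in boundary coordinates $(y,\rho)$.

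Let $\|g\|_X^2=n^{-1}\sum_ig(x_i)^2$. For quasi-uniform points and $s>d/2$,
$$
\|g\|_0\lesssim\|g\|_X+n^{-s/d}\|g\|_s,\qquad \|g\|_X\lesssim\|g\|_0+n^{-s/d}\|g\|_s. \tag{13}
$$
The first bound is [3, Theorem 4.1]. For the second, extend $g$ and apply the scaled Sobolev embedding on disjoint balls around the points.

The spaces $H^s$, $0\le s\le k+2$, are the domains of the powers $A^s$ of a self-adjoint operator $A\ge1$ on $L^2(\Omega)$ [20, Chapter 1]. Its spectral projections $Q_R=1_{[1,R]}(A)$ satisfy
$$
\|Q_Rg\|_t\lesssim R^{t-s}\|g\|_s,\qquad\|g-Q_Rg\|_s\lesssim R^{s-t}\|g\|_t,\qquad 0\le s\le t\le k+2. \tag{14}
$$

Divide (1), with $\mu=\bar\mu+t\xi$, by $e^{t\xi}$ and compare Taylor coefficients. This gives
$$
\mathcal LU_N=E_N(\bar f+\zeta)+\bar a\nabla\xi\cdot\nabla U_{N-1},\qquad E_N=\sum_{j=0}^N\frac{(-\xi)^j}{j!}, \tag{15}
$$
where $U_{-1}=0$. Setting $t=1$ gives the same identity for $N=\infty$, with $U_{\infty-1}=U_\infty$.

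Finally, fix $\mu\in C^\infty$ and write $\mathcal L_\mu=-\nabla\cdot(e^\mu\nabla\,\cdot)$ and $u=u(\mu,\bar f)$. Let $h=\nabla\cdot\Psi$ with $\Psi\in C_c^\infty(\Omega)^d$ and $\|h\|_\infty\le1$, and put $w=u(\mu+h,\bar f)-u$. Then $\mathcal L_\mu w=\nabla\cdot(e^\mu(e^h-1)\nabla(u+w))$, so $\|w\|_1\lesssim\|h\|_\infty$. For $z\in H_D^2$ it follows that
$$
\langle w,\mathcal L_\mu z\rangle=-\int_\Omega he^\mu\nabla u\cdot\nabla z+O(\|h\|_\infty^2\|z\|_1),\qquad \|w\|_0\lesssim\|\Psi\|_0+\|h\|_\infty^2. \tag{16}
$$
The second estimate comes from taking $z=\mathcal L_\mu^{-1}w$ and integrating by parts.

### 6.2. Weak regularity of random fields

Let $\mathcal V$ be a Hilbert space continuously embedded in $L^2(\Omega)$. A random field $Z$ belongs to $\mathbb W(\mathcal V)$ if $\|Z\|_0$ has all moments and
$$
\|\mathbb E[\varphi Z]\|_{\mathcal V}\le C_p\|\varphi\|_{L^p(\mathbb P)}\qquad\text{for all }p\in(1,2]\text{ and }\varphi\in L^p(\mathbb P).
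$$
Write $\mathbb W^s=\mathbb W(H^s)$. If $\|Z\|_{\mathcal V}$ has all moments, then $Z\in\mathbb W(\mathcal V)$. Under Assumption 1, $\xi,\zeta\in\mathbb W^k$. Indeed, write $\xi=\sum_i\gamma_i\omega_i$, with $(\omega_i)$ an orthonormal basis of $\mathcal H(K)$ and $\gamma_i$ independent standard normals. Then
$$
\|\mathbb E[\varphi\xi]\|_K=\sup_{|c|=1}\mathbb E\Big[\varphi\sum_ic_i\gamma_i\Big]\le C_p\|\varphi\|_{L^p}.
$$

Place $\bar\Omega$ in a torus and fix an extension operator that is bounded on every $H^s$, $s\ge0$. Let $e_\eta$ be the Fourier exponentials, $Z_\eta$ the Fourier coefficients of the extension of $Z$, and $\langle\eta\rangle=(1+|\eta|^2)^{1/2}$. If $Z\in\mathbb W^s$, duality gives $\|Z_\eta\|_{L^p}\lesssim\langle\eta\rangle^{-s}$ for every $p<\infty$. By Minkowski's inequality, $\|Z\|_t$ then has all moments for $t<s-d/2$.

Let $\Pi_\eta$ and $\Pi'_\eta$ project onto frequencies of modulus $\ge|\eta|$ and $>|\eta|$, respectively. Define the paraproducts
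$$
\mathsf P(V,Z)=\sum_\eta V_\eta e_\eta\Pi_\eta Z,\qquad \mathsf P'(V,Z)=\sum_\eta V_\eta e_\eta\Pi'_\eta Z,
$$
so that $VZ=\mathsf P(V,Z)+\mathsf P'(Z,V)$. In every use below, one factor is in $\mathbb W^t$ with $t>d$. Its $H^{t'}$-norm then has all moments for some $t'>d/2$. By Cauchy–Schwarz, the series converge absolutely in $L^2$ with a majorant that has all moments. We may thus take expectations term by term.

**Lemma 1.** *If $t>d$, $0\le s\le t$, $V\in\mathbb W^t$ and $Z\in\mathbb W^s$, then $VZ\in\mathbb W^s$.*

**Proof.** For $0\le s\le s_2$ we have $\|e_\eta\Pi_\eta g\|_s\le2^s\langle\eta\rangle^{s-s_2}\|g\|_{s_2}$ on the torus. If $V\in\mathbb W^{s_1}$, $Z\in\mathbb W^{s_2}$ and $1<p_0<p$, Hölder's inequality gives
$$
\|e_\eta\Pi_\eta\mathbb E[\varphi V_\eta Z]\|_s\lesssim\langle\eta\rangle^{s-s_2}\|\varphi V_\eta\|_{L^{p_0}}\lesssim\langle\eta\rangle^{s-s_1-s_2}\|\varphi\|_{L^p}. \tag{17}
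$$
The same holds with $\Pi'_\eta$. These bounds are summable when $s_1+s_2-s>d$. Apply them to the two paraproducts with $(s_1,s_2)=(t,s)$ and $(s,t)$. ∎

**Lemma 2.** *If $k>d+1$, $Z\in\mathbb W^k$ and $W\in\mathbb W(H_D^{k+1})$, then $\nabla Z\cdot\nabla W\in\mathbb W(F^k)$. For deterministic $z\in H^s$ and $w\in H_D^{s+1}$ with $s>1+d/2$,*
$$
\|\nabla z\cdot\nabla w\|_{F^s}\lesssim\|z\|_s\|w\|_{s+1}.
$$

**Proof.** By Hardy's inequality, $V=W/\rho\in\mathbb W^k$. Use $\nabla W=V\nabla\rho+\rho\nabla V$ and the Leibniz rule for $\mathsf P$, with gradients taken after extension. On $\Omega$ we obtain
$$
\begin{aligned}
\nabla Z\cdot\nabla W={}&\nabla\rho\cdot\nabla\mathsf P(V,Z)+\rho\sum_i\mathsf P(\partial_iV,\partial_iZ)+\rho\sum_i\mathsf P'(\partial_iZ,\partial_iV)\\
&+\nabla\rho\cdot\big[\mathsf P'(\nabla Z,V)-\mathsf P(\nabla V,Z)\big].
\end{aligned} \tag{18}
$$
Every first argument is in $\mathbb W^{k-1}$, and $k-1>d$. By (17), the paraproducts multiplied by $\rho$ are in $\mathbb W^{k-1}$ and the others are in $\mathbb W^k$. This is a representation of the form (6). For deterministic functions, use (18) and the bound $\sum_\eta|g_\eta|\lesssim\|g\|_{s-1}$ on each first argument. ∎

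**Proposition 1.** *Let $k>d+1$. Let $\xi,\zeta\in\mathbb W^k$ be any random fields such that $e^{\|\xi\|_\infty}$ has all moments. Then $E_N(\bar f+\zeta)\in\mathbb W^k$ and $U_N\in\mathbb W(G^k)$ for $0\le N\le\infty$. The bounds are uniform over families for which the assumed bounds are uniform.*

**Proof.** For finite $N$, Lemma 1 gives $E_N\in\mathbb W^k$. For $N=\infty$, start from $e^{-\xi}\in\mathbb W^0$. Since $\nabla e^{-\xi}=-e^{-\xi}\nabla\xi$, membership in $\mathbb W^s$ with $s\le k-1$ implies membership in $\mathbb W^{s+1}$. Thus $E_\infty\in\mathbb W^k$, and Lemma 1 gives the first claim.

By (15) and Lemma 1, $U_{N-1}\in\mathbb W^{s+1}$ implies $U_N\in\mathbb W(H_D^{s+2})$ for $0\le s\le k-1$. For finite $N$, induction gives $U_N\in\mathbb W(H_D^{k+1})$. For $N=\infty$, the energy estimate shows that $\|U_\infty\|_1$ has all moments, and finitely many iterations give the same conclusion. By Lemma 2, the right-hand side of (15) is then in $\mathbb W(F^k)$. ∎

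### 6.3. Compactness

**Lemma 3.** *The space $H^{k-1/2}$ is continuously embedded in $F^k$. In particular, the embedding $H^k\subset F^k$ is compact.*

**Proof.** We work on the torus and restrict to $\Omega$ at the end. Extend $\rho$ smoothly so that it is negative outside $\bar\Omega$, and put $D=\nabla\rho\cdot\nabla$ and $\Lambda=(1-\Delta)^{1/2}$. By the Hahn–Banach theorem, it suffices to prove for smooth $z$ that
$$
\|z\|_{1/2-k}\lesssim\|D^*z\|_{-k}+\|\rho z\|_{1-k}+\|z\|_{-k}.
$$
Put $y=\Lambda^{-k}z$. Since $D^*=-D-\Delta\rho$, commuting with $\Lambda^{-k}$ reduces this to
$$
\|y\|_{1/2}\lesssim\|Dy\|_0+\|\rho y\|_1+\|y\|_0.
$$
The function $c=|\nabla\rho|^2+\rho^2$ is positive, and $cy=D(\rho y)-\rho Dy+\rho^2y$. Therefore
$$
\langle cy,\Lambda y\rangle=\langle\rho y,D^*\Lambda y\rangle-\langle Dy,\rho\Lambda y\rangle+\langle\rho y,\rho\Lambda y\rangle.
$$
By Gårding's inequality the left-hand side is at least $c_0\|y\|_{1/2}^2-C\|y\|_0^2$. The commutators $[D,\Lambda]$ and $[\rho,\Lambda]$ have orders one and zero, so
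$$
\|D^*\Lambda y\|_{-1}\lesssim\|Dy\|_0+\|y\|_0,\qquad \|\rho\Lambda y\|_0\lesssim\|\rho y\|_1+\|y\|_0.
$$
The required inequality follows. ∎

For $h\in H^k$ let $\hat h=\sum_i\langle h,\omega_i\rangle_K\gamma_i$. Then $\|\hat h\|_{L^2}=\|h\|_K$ and $\mathbb E[\hat h\xi]=h$.

**Lemma 4.** *Let Assumption 1 hold and let $W\in\mathbb W(H_D^{k+1})$. The operator*
$$
h\mapsto\mathbb E[\hat h\,\nabla\xi\cdot\nabla W]-\nabla h\cdot\nabla\mathbb E[W]
$$
*is compact from $H^k$ to $F^k$.*

**Proof.** The operator vanishes for deterministic $W$, so we may assume that $\mathbb E[W]=0$. Use (18) with $Z=\xi$. By (17), each resulting series converges in the norm of operators from $H^k$ to $F^k$. It is therefore enough to show that each summand is compact.

The summands from the first two terms of (18) factor through $h\mapsto\mathbb E[V_\eta\hat h\xi]$. Since $\mathbb E[V_\eta]=0$, this operator has the matrix $\mathbb E[V_\eta(\gamma_i\gamma_j-\delta_{ij})]$ in the basis $(\omega_i)$. By Bessel's inequality it is Hilbert–Schmidt on $\mathcal H(K)$.

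In the third term, $1-\Pi'_\eta$ has finite rank. Up to a finite-rank operator, a summand therefore equals
$$
h\mapsto e_\eta\,\mathbb E[\hat h\,(\partial_i\xi)_\eta\,\rho\,\partial_iV].
$$
On $\Omega$ we have $\rho\,\partial_iV=\partial_iW-V\partial_i\rho\in\mathbb W^k$. This operator is thus bounded into $H^k$, as is the contribution of the last term of (18). Both are compact into $F^k$ by Lemma 3. ∎

### 6.4. Density

For a relatively open $O\subset\bar\Omega$, let $\mathcal D(O)$ be the set of functions in $C^\infty$ with compact support in $O$. These supports may meet $\partial\Omega$. Call $w_1,\dots,w_J\in C_D^\infty$ a *generating family* if every $w\in C_D^\infty$ satisfies $\nabla w=\sum_jc_j\nabla w_j$ for some $c_j\in C^\infty$.

**Lemma 5.** *If $O$ is non-empty, then $\mathcal L^{-1}\mathcal D(O)$ contains a generating family.*

**Proof.** Near an interior point set $\Gamma w=\nabla w$. Near a boundary point use coordinates $(y,\rho)$ and set $\Gamma w=(\partial_\rho w,\nabla_y(w/\rho))$. These are the coefficients of $dw$ with respect to $d\rho,\rho\,dy_1,\dots,\rho\,dy_{d-1}$. By Cramer's rule and a partition of unity, it suffices to show for each $x\in\bar\Omega$ that $w\mapsto\Gamma w(x)$ maps $\mathcal L^{-1}\mathcal D(O)$ onto $\mathbb R^d$.

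For $x\in O$, use functions $w\in C_D^\infty$ supported near $x$. Let $x\notin O$. If $d=1$, take a non-zero $g\ge0$ supported in an interval in $O$. The function $\bar a(\mathcal L^{-1}g)'$ is a non-zero constant on each side of the interval, which settles this case.

Let $d\ge2$, and suppose that $\ell(w)=e\cdot\Gamma w(x)$ vanishes on $\mathcal L^{-1}\mathcal D(O)$ for some $e\ne0$. Then $z=\ell\circ\mathcal L^{-1}$ is a distribution supported in $\bar\Omega$, with $z(\mathcal Lw)=\ell(w)$ for $w\in C_D^\infty$. It solves $\mathcal Lz=0$ in the connected set $\Omega\setminus\{x\}$ and vanishes in $O\cap\Omega$. By unique continuation [4], it vanishes in $\Omega\setminus\{x\}$.

If $x\in\Omega$, then $z|_\Omega$ is supported at $x$ and $\mathcal Lz$ has order exactly one. This is impossible, because $\mathcal L$ raises the order of a non-zero point-supported distribution by two.

If $x\in\partial\Omega$, then $z$ is supported on $\partial\Omega$ and so annihilates $\rho^jC^\infty$ for large $j$. The functional $\ell$ annihilates $\rho^2C^\infty$, and for $j\ge0$ and $v\in C^\infty$,
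$$
\mathcal L(\rho^{j+2}v)\in-(j+2)(j+1)\bar a|\nabla\rho|^2\rho^jv+\rho^{j+1}C^\infty.
$$
Since $\nabla\rho\neq0$ near the support of $z$, descending induction on $j$ gives $z=0$. Hence $\ell=0$, a contradiction. ∎

Put $S_hw=\mathcal L^{-1}\nabla\cdot(\bar ah\nabla w)$. For $h\in C^\infty$, the function $u=u(\bar\mu+th,\bar f)$ satisfies $u=\bar u+S_{e^{th}-1}u$. Its first two Taylor coefficients are therefore
$$
u_1(h)=S_h\bar u=\mathcal L^{-1}Th,\qquad u_2(h)=S_hS_h\bar u+\tfrac12S_{h^2}\bar u.
$$

**Lemma 6.** *Suppose that the flux condition holds. Then $\{u_1(h):h\in C^\infty\}$ contains a generating family, and the functions $u_1(h)$ and $u_2(h)$, $h\in C^\infty$, span $C_D^\infty$.*

**Proof.** At a boundary point where $b\ne0$, the field $b$ is normal to $\partial\Omega$. This point has a relative neighbourhood $O$ with coordinates $(y,t)\in\Sigma\times[0,t_0)$ in which $b=\pm\partial_t$. Given $g\in\mathcal D(O)$, solve the linear ordinary differential equation $Th=g$ backwards from $h=0$ at $t=t_0$. The solution is in $\mathcal D(O)$. Thus
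$$
\mathcal L^{-1}\mathcal D(O)=\{u_1(h):h\in\mathcal D(O)\},
$$
and Lemma 5 gives a generating family $w_j=S_{h_j}\bar u$ with $h_j\in\mathcal D(O)$.

Let $w\in C_D^\infty$ and $\nabla w=\sum_jc_j\nabla w_j$. Then
$$
w=-\sum_jS_{c_j}w_j=-\sum_j\big(S_{c_j}S_{h_j}\bar u+S_{h_j}S_{c_j}\bar u\big)+\sum_jS_{h_j}S_{c_j}\bar u.
$$
The symmetric terms are in the required span by polarisation of $u_2$. The last sum is in $\mathcal L^{-1}\mathcal D(O)$, because each $h_j$ is supported in $O$. ∎

Recall that
$$
\mathcal H(K_N)=\{\mathbb E[\varphi U_N]:\varphi\in L^2(\mathbb P),\ \mathbb E\varphi=0\}
$$
with the quotient norm [7]. By Proposition 1 this space is continuously embedded in $G^k$. Let $\overline{\mathcal H}_N$ be its closure there.

**Lemma 7.** *Under Assumption 1, $U_N(h,g)-\bar u\in\overline{\mathcal H}_N$ for all $h\in H^k$, $g\in\mathcal H(K_f)$ and $0\le N\le\infty$.*

**Proof.** Expand $(\xi,\zeta)=\sum_i\tilde\gamma_i\tilde\omega_i$ in an orthonormal basis of $\mathcal H(K)\oplus\mathcal H(K_f)$ chosen so that $(h,g)=\tau\tilde\omega_1$. Let $A_j$ be the event that $(\tilde\gamma_1,\dots,\tilde\gamma_j)$ is within Euclidean distance $1/j$ of $(\tau,0,\dots,0)$. Taking $\varphi=1_{A_j}/\mathbb P(A_j)-1$ shows that $\mathbb E[U_N\mid A_j]-m_N\in\mathcal H(K_N)$.

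Given $A_j$, the sum of the first $j$ terms is within $C/j$ of $(h,g)$ in $H^k\times H^k$, and the Gaussian tail keeps its law. The tails are uniformly bounded in $\mathbb W^k$. Their supremum norms have uniformly bounded exponential moments, by Jensen's inequality and Fernique's theorem. They tend to zero in probability in $C^1(\bar\Omega)$, since $k-d/2>1+d/2$.

Proposition 1, applied under the conditional laws, shows that $\mathbb E[U_N\mid A_j]$ is bounded in $G^k$. By continuity of $U_N$ and uniform integrability, it converges to $U_N(h,g)$ in $H^1$. It therefore converges weakly in $G^k$. Closed subspaces are weakly closed, so $U_N(h,g)-m_N\in\overline{\mathcal H}_N$. Subtract the case $(h,g)=0$. ∎

### 6.5. The gradient flow

Let $\phi_t$ be the flow of $b$. The function $\bar u$ increases strictly along non-constant orbits, and
$$
J_t=\det D\phi_t=\exp\Big(-\int_0^t\bar f\circ\phi_s\,ds\Big).
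$$

**Lemma 8.** *If $\bar u$ has exactly one critical point in $\bar\Omega$ and it is non-degenerate, then $T$ has a right inverse that is bounded on $H^s$ for every $s\ge0$.*

**Proof.** After a change of sign, the critical point is an interior maximum, $\bar u>0$ in $\Omega$, and $b$ points inwards on $\partial\Omega$. The flow exists for $t\ge0$ and converges uniformly to the maximum, where $Db$ is symmetric and negative definite. Induction in the variational equations shows that every spatial derivative of $\phi_t$ of positive order decays exponentially, uniformly on $\bar\Omega$. Consequently $J_t\le Ce^{-ct}$ and $|D^jJ_t|\le C_jJ_t$.

The semigroup $P_tg=J_t\,(g\circ\phi_t)$ has generator $T$. For integer $s$, the chain rule and a change of variables give
$$
\|P_tg\|_s^2\lesssim\|J_t\|_\infty\|g\|_s^2\lesssim e^{-ct}\|g\|_s^2.
$$
Thus $g\mapsto-\int_0^\infty P_tg\,dt$ is a bounded right inverse. Interpolation covers real $s$. ∎

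**Lemma 9.** *Under (a) or (b) of Theorem 5, there are an integer $r\ge2$ and a non-zero $z\in(H^{r-2})^*$ with $z(Th)=0$ for all $h\in C^\infty$. In case (a), $r=2$.*

**Proof.** In case (a), take a small relatively open patch of the hypersurface $\{\bar u=0\}$ around the given zero. Along orbits through this patch, $\bar u$ moves away from zero in both time directions. These orbits therefore exist for all time, and their union $\Omega'$ is a non-empty invariant open set with compact closure in $\Omega$. Differentiating $\int_{\Omega'}h=\int_{\Omega'}J_t\,(h\circ\phi_t)$ at $t=0$ gives $\int_{\Omega'}Th=0$. Take $z(g)=\int_{\Omega'}g$.

In case (b), suppose first that $\bar u$ changes sign. For $d\ge2$ the complement of the discrete critical set is connected. For $d=1$ the sign cannot change at a non-degenerate critical point. In either case (a) holds.

We may thus assume that $\bar u\ge0$. Every non-constant forward orbit in $\Omega$ remains in a compact set $\{\bar u\ge c\}$, $c>0$, and converges to a critical point. If all critical points were maxima, their basins would partition $\Omega$ into at least two open sets. Hence some critical point $x_-$ has an unstable direction. By the stable manifold theorem there is a non-constant orbit $x(t)$ that converges exponentially to critical points $x_\pm$ as $t\to\pm\infty$.

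Put $J(t)=J_t(x(0))\le e^{\|\bar f\|_\infty|t|}$. Let $\mathcal I\subset C^\infty$ consist of the functions whose derivatives of order less than $j$ vanish at both $x_\pm$. For large $j$, the function $g(x(t))J(t)$ decays exponentially as $|t|\to\infty$ for every $g\in\mathcal I$. Hence
$$
z_0(g)=\int_{\mathbb R}g(x(t))J(t)\,dt
$$
is a functional on $\mathcal I$ bounded by a multiple of the $C^j$-norm. It is positive on a non-negative bump centred on the orbit. Since $b(x_\pm)=0$, we have $T\mathcal I\subset\mathcal I$. For $h\in\mathcal I$,
$$
z_0(Th)=\int_{\mathbb R}\frac{d}{dt}\big[h(x(t))J(t)\big]\,dt=0.
$$

The operator $T$ induces a map $\tilde T$ on the finite-dimensional space $C^\infty/\mathcal I$. If $\tilde T$ is not onto, let $z$ be a non-zero functional on this quotient that annihilates its range. Otherwise $\tilde T$ is invertible. Choose a linear section $E\colon C^\infty/\mathcal I\to C^\infty$ and set
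$$
z(g)=z_0\big(g-TE\tilde T^{-1}[g]\big).
$$
This extends $z_0$, and $z(Th)=z_0(T(h-E[h]))=0$. In both cases $z$ is continuous in the $C^j$-norm, so any integer $r>j+2+d/2$ will do. ∎

### 6.6. Regression estimates

In this section the points are quasi-uniform and $s_0=1+d/2$. For a positive-semidefinite matrix $\mathbf K$ define
$$
\mathcal N(\mathbf K)=\operatorname{tr}\big[\mathbf K(\mathbf K+\sigma^2\mathbf I)^{-1}\big],\qquad \mathcal B(\mathbf K,g)=g(X)^\top(\mathbf K+\sigma^2\mathbf I)^{-1}g(X).
$$

**Proposition 2.** *Let $\tilde Z$ be a continuous random field with mean $\tilde m$ and covariance matrix $\tilde{\mathbf K}$ at $X$. Let $\tilde m_{\mathbf Y}$ be the posterior mean for the GP with the same moments as $\tilde Z$. For any field $Z$ on the same probability space, put*
$$
\beta^2=1+\mathbb E\big[\|Z\|_{s_0}^2+n\|Z-\tilde Z\|_0^2+n\|Z-\tilde Z\|_X^2\big].
$$
*Then*
$$
\mathbb E_\varepsilon\|u_t-\tilde m_{\mathbf Y}\|_0^2\lesssim\frac{\beta^2+\|u_t\|_{s_0}^2}{n}\Big(1+\mathcal B(\tilde{\mathbf K},u_t-\tilde m)+\mathcal N(\tilde{\mathbf K})\Big). \tag{19}
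$$

**Proof.** For fixed data, $\tilde m_{\mathbf Y}=\mathbb E[(1+\varphi)\tilde Z]$, where
$$
\varphi=(\tilde Z-\tilde m)(X)^\top(\tilde{\mathbf K}+\sigma^2\mathbf I)^{-1}(\mathbf Y-\tilde m(X)).
$$
Write $e=u_t-\tilde m_{\mathbf Y}$. Diagonalising $\tilde{\mathbf K}$ gives
$$
\mathbb E_\varepsilon\big[n\|e\|_X^2+\sigma^2\|\varphi\|_{L^2}^2\big]=\sigma^2\big(\mathcal B(\tilde{\mathbf K},u_t-\tilde m)+\mathcal N(\tilde{\mathbf K})\big).
$$
The function $e'=u_t-\mathbb E[(1+\varphi)Z]$ satisfies
$$
\|e-e'\|_0+\|e-e'\|_X\le2\beta n^{-1/2}(1+\|\varphi\|_{L^2}),\qquad\|e'\|_{s_0}\le\|u_t\|_{s_0}+\beta(1+\|\varphi\|_{L^2}).
$$
Apply the first inequality in (13) to $e'$ and use $n^{-s_0/d}\le n^{-1/2}$. ∎

For any subspace $\mathcal E\subset\mathbb R^n$, splitting the trace over $\mathcal E$ and $\mathcal E^\perp$ gives
$$
\mathcal N(\tilde{\mathbf K})\le\dim\mathcal E+\sigma^{-2}\,\mathbb E\operatorname{dist}(\tilde Z(X),\mathcal E)^2. \tag{20}
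$$
Let $R=n^{1/(2k+2)}$ and let $\mathcal E$ consist of the values at $X$ of trigonometric polynomials with frequencies $|\eta|\le R$. Evaluation of the Fourier tail $|\eta|>R$ at a point has squared norm $O(R^{d-2k-2})$ on $H^{k+1}$. Under Assumption 1 we have $U_N\in\mathbb W^{k+1}$, and hence
$$
\mathbb E\operatorname{dist}(U_N(X),\mathcal E)^2\lesssim R^d,\qquad\mathcal N(\mathbf K_N)\lesssim R^d. \tag{21}
$$
We also use the standard identity
$$
\mathcal B(\mathbf K_N,g)=\min_{w\in\mathcal H(K_N)}\big\{\sigma^{-2}n\|g-w\|_X^2+\|w\|_{K_N}^2\big\}. \tag{22}
$$

### 6.7. Proofs of main results

**Proof of Theorem 1.** Proposition 1 gives $m_N\in G^k$ and a continuous embedding $\mathcal H(K_N)\subset G^k$.

*Density.* We claim that $\overline{\mathcal H}_N=G^k$ and that $\overline{\mathcal H}_{N-1}$ contains a generating family $w_1,\dots,w_J$. Under Assumption 2(b), Lemma 7 shows that both spaces contain the dense subspace $\mathcal L^{-1}\mathcal H(K_f)$. The claim then follows from Lemma 5.

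Under Assumption 2(a), take $h\in C^\infty$. The curve $t\mapsto U_N(th,0)-\bar u$ is smooth in $H_D^{k+2}\subset G^k$ and lies in $\overline{\mathcal H}_N$. Thus $u_1(h),u_2(h)\in\overline{\mathcal H}_N$, and likewise $u_1(h)\in\overline{\mathcal H}_{N-1}$. Lemma 6 proves the claim.

*Closedness.* Call a bounded operator *almost onto* if its range is closed and has finite codimension. This property is stable under compact perturbations and under perturbations of small norm [15, Section IV.5]. Define
$$
\mathcal A\colon(H^k)^J\to F^k,\qquad\mathcal A(h_1,\dots,h_J)=\sum_j\nabla h_j\cdot\nabla w_j.
$$
If $g\in H^k$, $w\in C_D^\infty$ and $\nabla w=\sum_jc_j\nabla w_j$, then $\nabla g\cdot\nabla w-\mathcal A(c_1g,\dots,c_Jg)\in H^k$. Apply this with $w=\rho$ and $w=\rho x^{(i)}$, where $x^{(i)}$ is the $i$th coordinate, and note that
$$
\rho\,\partial_ig=\nabla g\cdot\nabla(\rho x^{(i)})-\nabla(x^{(i)}g)\cdot\nabla\rho+g\,\partial_i\rho.
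$$
Since $H^{k-1}=H^k+\sum_i\partial_iH^k$, we obtain $\operatorname{ran}\mathcal A+H^k=F^k$. By Lemma 3, $(h,g)\mapsto\mathcal Ah$ is a compact perturbation of the surjection $(h,g)\mapsto\mathcal Ah+g$. Hence $\mathcal A$ is almost onto.

Since $w_j\in\overline{\mathcal H}_{N-1}$, there are bounded centred random variables $\chi_j$ for which $\mathbb E[\chi_jU_{N-1}]$ is arbitrarily close to $w_j$ in $H_D^{k+1}$. By Lemma 2, we can choose them so that
$$
\mathcal A'h=\sum_j\nabla h_j\cdot\nabla\mathbb E[\chi_jU_{N-1}]
$$
is almost onto. Set $\varphi_h=\sum_j\chi_j\hat h_j$. By (15),
$$
\mathcal L\,\mathbb E[(\varphi_h-\mathbb E\varphi_h)U_N]=\bar a\sum_j\mathbb E[\hat h_j\nabla\xi\cdot\nabla(\chi_jU_{N-1})]+\mathbb E[\varphi_hE_N(\bar f+\zeta)]-(\mathbb E\varphi_h)\mathcal Lm_N.
$$
By Lemma 4, the first term is $\bar a\mathcal A'h$ plus a compact operator. The second is bounded into $H^k$ and so is compact into $F^k$. The third has rank at most one.

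It follows that $\mathcal H(K_N)$ contains a closed subspace of finite codimension in $G^k$. It is therefore closed, and being dense it equals $G^k$. The open mapping theorem gives equivalence of the norms. ∎

**Proof of Corollary 1.** The eigenvalues are the squared singular values of the embedding $\mathcal H(K_N)\subset L^2$. The space $G^k$ is contained in $H^{k+1}$ and contains the $H^{k+1}$ functions supported in a fixed interior ball. The embeddings of both these spaces into $L^2$ have singular values of order $j^{-(k+1)/d}$.

By Proposition 1 and duality, the left-hand side of (8) is at most a multiple of $\|\ell\|_{(G^k)^*}$. By Theorem 1 this is comparable to $\|\ell\|_{\mathcal H(K_N)^*}$, which is the standard deviation of $\ell(U_N)$. ∎

**Proof of Theorem 2.** Throughout, $R=n^{1/(2k+2)}$.

(i) Each $u_t\in\mathcal U_\alpha$ satisfies $-\Delta u_t=e^{-\mu_t}f_t+\nabla\mu_t\cdot\nabla u_t$. Multiplication by $\nabla\mu_t$ is bounded on $H^s$ for $0\le s\le\alpha-1$. Iterating from the energy estimate shows that $\mathcal U_\alpha$ is bounded in $H_D^{\alpha+1}$. By Lemma 2 it is bounded in $G^\alpha$.

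Write $\Delta u_t=\nabla\rho\cdot\nabla g_1+\rho g_2+g_3$ with $\|g_1\|_\alpha+\|g_2\|_{\alpha-1}+\|g_3\|_\alpha\lesssim1$. Define $w_R\in H_0^1$ by replacing each $g_i$ with $Q_Rg_i$. By (14), $\|w_R\|_{G^k}\lesssim R^{k-\alpha}$ and $\|w_R\|_{\alpha+1}\lesssim1$. For $z\in H_D^2$ and $Q'=1-Q_R$,
$$
\langle u_t-w_R,\Delta z\rangle=-\langle Q'g_1,Q'\nabla\cdot(z\nabla\rho)\rangle+\langle Q'g_2,Q'(\rho z)\rangle+\langle Q'g_3,Q'z\rangle.
$$
Each term is $O(R^{-\alpha-1}\|z\|_2)$. Thus $\|u_t-w_R\|_0\lesssim R^{-\alpha-1}$, and (13) gives the same bound in $\|\cdot\|_X$. By Theorem 1 we may take $w=w_R-m_N$ in (22), which yields
$$
\mathcal B(\mathbf K_N,u_t-m_N)\lesssim nR^{-2\alpha-2}+R^{2(k-\alpha)}=2nR^{-2\alpha-2}. \tag{23}
$$
Since $d\le2(k-\alpha)$, the bound (21) is no larger. Proposition 2 with $Z=\tilde Z=U_N$ proves (9).

(ii) It suffices to treat $\mathcal U_\alpha^0$ with $\bar f\not\equiv0$. If $\bar f\equiv0$, then $\mathcal U_\alpha$ contains such a class with a small constant source.

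Fix a closed ball in $\Omega$ on which $b\ne0$, and place in it $J\asymp R^d$ disjoint balls of radius $1/R$ with centres $z_j$. Let $\psi\ne0$ be smooth and supported in the unit ball. For $\tau\in\{0,1\}^J$ put
$$
\psi_\tau=\sum_j\tau_j\psi(R(\cdot-z_j)),\qquad h_\tau=\kappa R^{-\alpha-1}\nabla\cdot(\psi_\tau b),\qquad u_\tau=u(\bar\mu+h_\tau,\bar f).
$$
Then $\|h_\tau\|_\alpha\lesssim\kappa$, so $u_\tau\in\mathcal U_\alpha^0$ for small $\kappa$. By (13) and (16), $\|u_\tau-\bar u\|_X\lesssim\kappa R^{-\alpha-1}$ for large $n$. The Kullback–Leibler divergence between the corresponding data laws is therefore $O(\kappa^2J)$.

If $\tau$ and $\tau'$ differ in at least $J/8$ places, then $z=\psi_\tau-\psi_{\tau'}$ has $\|b\cdot\nabla z\|_0^2\gtrsim R^2$ and $\|\mathcal Lz\|_0\lesssim R^2$. By (16),
$$
\langle u_\tau-u_{\tau'},\mathcal Lz\rangle=-\kappa R^{-\alpha-1}\|b\cdot\nabla z\|_0^2+O(R^{-\alpha}),
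$$
so $\|u_\tau-u_{\tau'}\|_0\gtrsim\kappa R^{-\alpha-1}$. The Varshamov–Gilbert bound supplies $2^{J/8}$ vectors with these pairwise distances. For small fixed $\kappa$, Fano's inequality gives the minimax lower bound [25, Lemma 2.9 and Theorem 2.5].

(iii) The posterior variance is
$$
K_{N\mid\mathbf Y}(x,x)=\sup\big\{w(x)^2:\|w\|_{K_N}^2+\sigma^{-2}n\|w\|_X^2\le1\big\}.
$$
Any admissible $w$ has $\|w\|_{k+1}\lesssim1$ and, by (13), $\|w\|_0\lesssim n^{-1/2}$. The interpolation inequality
$$
\|w\|_\infty\lesssim\|w\|_0^{1-d/(2k+2)}\|w\|_{k+1}^{d/(2k+2)}
$$
gives (10). For the lower bound, take a small multiple of $R^{d/2-k-1}\psi(R(\cdot-x))$ with $\psi(0)=1$. It is admissible for large $n$ by Theorem 1 and (13). ∎

**Proof of Theorem 3.** Let $U^{(1)},\dots,U^{(M)}$ be the undiscretised samples, with empirical mean $\hat m$ and empirical covariance matrix $\hat{\mathbf K}$ at $X$. Let $\tilde m$ and $\tilde{\mathbf K}$ be their finite element counterparts. We apply Proposition 2 to the empirical distribution of the pairs of undiscretised and discretised samples.

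Put $R=n^{1/(2k+2)}$. By Assumption 3, (20) and (21), expectations over the ensemble satisfy
$$
\mathbb E\beta^2\lesssim1,\qquad\mathbb E\,\mathcal N(\tilde{\mathbf K})\lesssim R^d,\qquad\mathbb E\,\mathcal B(\mathbf K_N,\hat m-m_N)=\mathcal N(\mathbf K_N)/M\lesssim R^d.
$$
By Markov's inequality, these bounds hold without expectations, and with larger constants, with probability at least $1-\delta/2$.

We next bound $\hat{\mathbf K}$ from below. For $j\le M'=\lfloor M/2\rfloor$ put $v_j=(U^{(2j)}-U^{(2j-1)})(X)/\sqrt2$. These vectors are independent and centred, have covariance $\mathbf K_N$, and satisfy $\hat{\mathbf K}\succeq M^{-1}\sum_jv_jv_j^\top$. Let
$$
\Theta=\{\theta\in\mathbb R^n:\theta^\top\mathbf K_N\theta=1,\ \sigma^2|\theta|^2\le1\}.
$$
By (8) with $p=4$ and Hölder's inequality, $\mathbb E|\theta^\top v_1|\ge c_0>0$ on $\Theta$. Since $\theta^\top(\mathbf K_N+\sigma^2\mathbf I)\theta\le2$ there, symmetrisation, contraction and Cauchy–Schwarz give
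$$
\mathbb E\sup_{\theta\in\Theta}\Big|\frac1{M'}\sum_j|\theta^\top v_j|-\mathbb E|\theta^\top v_1|\Big|\le4\sqrt{\frac{2\mathcal N(\mathbf K_N)}{M'}}.
$$
For large $C_1$, the supremum is at most $c_0/2$ with probability at least $1-\delta/2$. On this event $\theta^\top\hat{\mathbf K}\theta\ge c_0^2/12$ on $\Theta$. By homogeneity, $\mathbf K_N\preceq C(\hat{\mathbf K}+\sigma^2\mathbf I)$.

We also have $\hat{\mathbf K}\preceq2\tilde{\mathbf K}+2\beta^2\mathbf I$. On the intersection of the two events, therefore, $\mathbf K_N+\sigma^2\mathbf I\preceq C(\tilde{\mathbf K}+\sigma^2\mathbf I)$. Together with (23), this gives
$$
\mathcal B(\tilde{\mathbf K},u_t-\tilde m)\lesssim\mathcal B(\mathbf K_N,u_t-m_N)+\mathcal B(\mathbf K_N,m_N-\hat m)+\beta^2\lesssim nR^{-2\alpha-2}.
$$
Neither event depends on $u_t$, and (19) completes the proof. ∎

For the last two proofs, let $Ig=K_1(\cdot,X)^\top(\mathbf K_1+\sigma^2\mathbf I)^{-1}g(X)$. This is the minimiser in (22) for $N=1$. When $K_f=0$ we have
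$$
\mathbb E_\varepsilon m_{1\mid\mathbf Y}=\bar u+I(u_t-\bar u),\qquad\|Ig\|_{K_1}\le\sigma^{-1}\sqrt n\,\|g\|_X. \tag{24}
$$
By Jensen's inequality, the expected error is at least the norm of the bias.

**Proof of Theorem 4.** (i) Choose $x_0\in\Omega$ with $b(x_0)\ne0$. Since $d\ge2$, there is a smooth $\theta$ near $x_0$ with $\nabla\theta\ne0$ and $b\cdot\nabla\theta=0$. Apply Lemma 6 to the functional $w\mapsto\nabla w(x_0)\cdot\nabla\theta(x_0)$. It gives $\mu_1\in C^\infty$ with $\|\mu_1-\bar\mu\|_\alpha\le r_0/2$ such that $v=u(\mu_1,\bar f)$ has $\nabla v\cdot\nabla\theta\ne0$ on a ball around $x_0$.

Let $\chi\neq0$ be smooth and supported in this ball. For large $R$ put
$$
z=\chi\cos(R\theta),\qquad h=-\kappa R^{-\alpha-1}\nabla\cdot\Big(z\frac{\nabla\theta}{|\nabla\theta|^2}\Big)=\kappa R^{-\alpha}\chi\sin(R\theta)+O(R^{-\alpha-1}).
$$
For small fixed $\kappa$, both $v$ and $u(\mu_1+h,\bar f)$ are in $\mathcal U_\alpha^0$. By (13) and (16), their difference $w=u(\mu_1+h,\bar f)-v$ satisfies $\|w\|_0+\|w\|_X\lesssim R^{-\alpha-1}$, provided that $R\le n^{1/d}$.

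We have $\|\mathcal Lz-\mathcal L_{\mu_1}(\bar ae^{-\mu_1}z)\|_0\lesssim R$. Hence (16) gives
$$
\langle w,\mathcal Lz\rangle=\kappa R^{1-\alpha}\int_\Omega\bar a\chi^2\sin^2(R\theta)\,\nabla v\cdot\nabla\theta+O(R^{-\alpha}),
$$
which has modulus at least $cR^{1-\alpha}$. On the other hand, for $g\in H^k$,
$$
|\langle\mathcal L^{-1}Tg,\mathcal Lz\rangle|=\Big|\int_\Omega g\,(b\cdot\nabla\chi)\cos(R\theta)\Big|\lesssim R^{-k}\|g\|_k,
$$
by repeated integration by parts and interpolation. By (5) and (24), $|\langle Iw,\mathcal Lz\rangle|\lesssim\sqrt n\,R^{-k-\alpha-1}$.

Take $R=C'n^{1/(2k+4)}$ with $C'$ large. Then $|\langle w-Iw,\mathcal Lz\rangle|\gtrsim R^{1-\alpha}$, and so $\|w-Iw\|_0\gtrsim R^{-\alpha-1}$. The biases at the two responses differ by $w-Iw$. This proves (11).

(ii) By Lemma 8 and (5), $H_D^{k+2}$ is continuously embedded in $\mathcal H(K_1)$. For $u_t\in H_D^{k+2}$, (22) gives $\mathcal B(\mathbf K_1,u_t-\bar u)\lesssim1$.

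For $u_t\in\mathcal U_\alpha$, take $R=n^{1/(2k+4)}$ and $w_R=\Delta^{-1}Q_R\Delta u_t$. The argument for Theorem 2(i) gives $\|u_t-w_R\|_X\lesssim R^{-\alpha-1}$ and $\|w_R\|_{k+2}\lesssim R^{k+1-\alpha}$. Hence $\mathcal B(\mathbf K_1,u_t-\bar u)\lesssim nR^{-2\alpha-2}$. Both claims now follow from (19) and the bound $\mathcal N(\mathbf K_1)\lesssim n^{d/(2k+2)}$ in (21). ∎

**Proof of Theorem 5.** Take $z$ and $r$ from Lemma 9 and let $\ell=z\circ\mathcal L$.

(i) By (5) and the density of $C^\infty$ in $H^k$, the functional $\ell$ annihilates $\mathcal H(K_1)\subset H_D^{k+1}$. Put $\bar m=\mathbb E_\varepsilon m_{1\mid\mathbf Y}$. Then $\ell(\bar m-\bar u)=0$, and $\|\bar m\|_{k+1}\lesssim\sqrt n$ by (24), whatever the points. Splitting with $Q_R$ and using (14) gives
$$
0<|\ell(u_t-\bar u)|\lesssim\|u_t-\bar m\|_r\lesssim R^r\|u_t-\bar m\|_0+R^{r-k-1}\sqrt n+\|u_t-Q_Ru_t\|_r.
$$
The last term tends to zero as $R\to\infty$. Choose $R=(C'\sqrt n)^{1/(k+1-r)}$ with $C'$ large. For large $n$ the last two terms can be absorbed into the left-hand side. Thus $\|u_t-\bar m\|_0\gtrsim R^{-r}$, which is (12).

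(ii) Let $s>\max\{1+d/2,r-1\}$. For $\mu\in H^s$, the operator $-\Delta-\nabla\mu\cdot\nabla$ is an isomorphism from $H_D^{s+1}$ to $H^{s-1}$ and depends affinely on $\mu$. Therefore
$$
\Phi(g)=\ell\big(u(\bar\mu+g,\bar f)-\bar u\big)
$$
is continuous on $H^s$ and real-analytic along every line. By Lemma 6, it does not vanish identically on $C^\infty$. Joining any point to one where $\Phi\ne0$ shows that $\{\Phi\ne0\}$ is dense in $C^\infty$. It is open by continuity.

For the last claim choose also $s<k-d/2$, so that $\xi\in H^s$ almost surely. Let $\mathcal C\subset\mathcal H(K)\setminus\{0\}$ be countable and dense in $H^s$. The zero set of $\Phi$ is the union over $h\in\mathcal C$ of the sets
$$
\{g:\Phi(g)=0,\ \Phi(g+h)\ne0\}.
$$
By analyticity, each of these meets every line parallel to $h$ in a countable set. We can write $\xi=\gamma h/\|h\|_K+\xi'$, with $\gamma$ standard normal and independent of $\xi'$. Each set therefore has probability zero. ∎

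## References

[1] G. S. Alberti, Y. Capdeboscq, *Lectures on Elliptic Methods for Hybrid Inverse Problems*, Société Mathématique de France, 2018.

[2] O. Al-Ghattas, D. Sanz-Alonso, Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization, *Information and Inference* 13 (2024).

[3] R. Arcangéli, M. C. López de Silanes, J. J. Torrens, An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing, *Numerische Mathematik* 107 (2007) 181–211.

[4] N. Aronszajn, A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order, *Journal de Mathématiques Pures et Appliquées* 36 (1957) 235–249.

[5] F. Bach, On the equivalence between kernel quadrature rules and random feature expansions, *Journal of Machine Learning Research* 18 (2017).

[6] M. Bachmayr, A. Cohen, G. Migliorati, Representations of Gaussian random fields and approximation of elliptic PDEs with lognormal coefficients, arXiv:1603.05559.

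[7] A. Berlinet, C. Thomas-Agnan, *Reproducing Kernel Hilbert Spaces in Probability and Statistics*, Springer, 2004.

[8] F. Bonizzoni, F. Nobile, Perturbation analysis for the Darcy problem with log-normal permeability, *SIAM/ASA Journal on Uncertainty Quantification* 2 (2014) 223–244.

[9] J.-M. Bony, Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires, *Annales Scientifiques de l'École Normale Supérieure* 14 (1981) 209–246.

[10] J. Charrier, Strong and weak error estimates for elliptic partial differential equations with random coefficients, *SIAM Journal on Numerical Analysis* 50 (2012) 216–246.

[11] N. V. Dang, G. Rivière, Spectral analysis of Morse–Smale gradient flows, *Annales Scientifiques de l'École Normale Supérieure* 52 (2019).

[12] M. Giordano, R. Nickl, Consistency of Bayesian inference with Gaussian process priors in an elliptic inverse problem, *Inverse Problems* 36 (2020) 085001.

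[13] M. Girolami, E. Febrianto, G. Yin, F. Cirak, The statistical finite element method (statFEM) for coherent synthesis of observation data and model predictions, *Computer Methods in Applied Mechanics and Engineering* 375 (2021) 113533.

[14] T. Karvonen, F. Cirak, M. Girolami, Error analysis for a statistical finite element method, arXiv:2201.07543.

[15] T. Kato, *Perturbation Theory for Linear Operators*, 2nd edition, Springer, 1976.

[16] P. K. Kitanidis, E. G. Vomvoris, A geostatistical approach to the inverse problem in groundwater modeling (steady state) and one-dimensional simulations, *Water Resources Research* 19 (1983) 677–690.

[17] G. Koers, B. Szabó, A. van der Vaart, Linear methods for non-linear inverse problems, preprint, 2024.

[18] J. J. Kohn, Pseudo-differential operators and hypoellipticity, *Proceedings of Symposia in Pure Mathematics* 23 (1973) 61–69.

[19] V. Koltchinskii, S. Mendelson, Bounding the smallest singular value of a random matrix without concentration, *International Mathematics Research Notices* (2015) 12991–13008.

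[20] J.-L. Lions, E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications*, Volume I, Springer, 1972.

[21] R. Nickl, G. P. Paternain, On some information-theoretic aspects of non-linear statistical inverse problems, arXiv:2107.09488.

[22] R. Nickl, S. van de Geer, S. Wang, Convergence rates for penalised least squares estimators in PDE-constrained regression problems, arXiv:1809.08818.

[23] Y. Papandreou, J. Cockayne, M. Girolami, A. B. Duncan, Theoretical guarantees for the statistical finite element method, *SIAM/ASA Journal on Uncertainty Quantification* 11 (2023) 1278–1307.

[24] G. R. Richter, An inverse problem for the steady state diffusion equation, *SIAM Journal on Applied Mathematics* 41 (1981) 210–221.

[25] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[26] On adaptive posterior contraction rates in Bayesian nonlinear statistical inverse problems, arXiv:2612.42746.
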